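\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sk}{\mathfrak{s}_k}
\newcommand{\Ng}{N_{\nabla}}
\newcommand{\ZQ}{\mathbf{Z}(Q)}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\codim}{codim}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem*{thmi}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{rems}[lemma]{Remarks}

\title[Sinks created by forced symmetry breaking]{Forced symmetry breaking, quadratic equivariants, and the creation of exponentially many sinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Generic bifurcation on the standard representation of $S_k$ has no non-trivial branches of sinks, and Arjevani \& Field showed that the symmetry can be broken without creating any. We ask how many sinks an arbitrarily small perturbation can create. The maximum is shown to be of exact order $2^k$. For gradient perturbations it depends on the parity of $k$. If $k$ is odd, there is never more than one local minimum. If $k$ is even, there is at most one when the pitchfork branches are subcritical, but there can be $2^{[k/6]}$ when they are supercritical. Analogous results are proved for general absolutely irreducible representations with quadratic equivariants. All the lower bounds are obtained with affine perturbations of the vector field.
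\end{abstract}
\maketitle

\section{Introduction}
This article is about what remains of the instability theorems of equivariant bifurcation theory when the symmetry is only approximate. We first explain the question and then describe the results and related work.

\subsection{Motivation and background}
Let $\sk$ be the standard representation of $S_k$ on $H_{k-1}=\{x\in\R^k \mid \sum x_i=0\}$, and let $Q$ be the gradient of $\frac13\sum x_i^3$ on $H_{k-1}$. By work of Field \& Richardson~\cite[\S16]{FR}, generic steady-state bifurcation on $\sk$ is modelled by
\begin{equation}\label{eq:model}
x'=\lambda x-Q(x)-c\|x\|^2x,\qquad c\neq0 .
\end{equation}
All non-trivial branches consist of saddles. The cubic term matters only if $k$ is even. There are then pitchfork branches, which are supercritical if $c>0$ and subcritical if $c<0$. The absence of sinks is an instance of the theorems on quadratic equivariants of Ihrig \& Golubitsky~\cite{IG}, Chossat, Lauterbach \& Melbourne~\cite{CLM}, and Arjevani \& Field~\cite[\S3]{AF}.

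Arjevani \& Field propose~\eqref{eq:model} as the mechanism by which a spurious minimum appears in the loss landscape of a shallow neural network. To treat asymmetric networks, they construct \emph{minimal models} of forced symmetry breaking~\cite[\S4]{AF}. These are small perturbations whose only sinks continue the trivial branch. Thus one local minimum is created or destroyed, and no others appear on the way.

It is natural to try to extend this conclusion from the minimal models to all small perturbations. We show exactly when this can be done for gradient perturbations, and that otherwise it fails by an exponential factor.

\subsection{Outline of paper and main results}
For a family $f$, let $N(f)$ be the largest number of sinks that can coexist arbitrarily near the bifurcation point after an arbitrarily $C^\infty$-small perturbation. Let $\Ng(f)$ be the same number for gradient perturbations, so that $\Ng(f)$ counts local minima. Precise definitions are in Section~\ref{sec:def}. We write $[t]$ for the integer part of $t$.

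\begin{thmi}
Let $k\ge4$ and let $f$ be the family~\eqref{eq:model}.
\begin{enumerate}
\item $2^{k-4}\le N(f)\le 2^{k-2}+\binom{k-1}{[k/2]}$.
\item If $k$ is odd, or $c<0$, then $\Ng(f)=1$.
\item If $k$ is even and $c>0$, then $\Ng(f)\ge\max\{2,2^{[k/6]}\}$.
\end{enumerate}
\end{thmi}

The bounds in (1) differ by a factor $4+o(1)$. For example, if $k=17$ a small gradient perturbation has at most one sink near the origin, while a small affine perturbation can have $8192$. The full statement, for every generic family on $\sk$, is Theorem~\ref{thm:sk}.

The lower bounds come from two constructions, given in Section~\ref{sec:models}. The first shows that $d$ linearly coupled scalar Riccati equations can have $2^{d-2}$ sinks. The second shows that $s^4+z_1^3+\dots+z_d^3$ acquires $2^{[d/3]+1}$ local minima when a suitable quadratic polynomial is added.

In Section~\ref{sec:quad} we show that irreducibility alone forces large copies of the first model to occur. On every absolutely irreducible representation of dimension $n$, a non-zero quadratic term gives $N(f)\ge2^{[\sqrt{n/2}]-4}$. In the gradient case we give a criterion for $\Ng(f)=1$. We also show that a single symmetry-forced supercritical pitchfork gives $\Ng(f)\ge2^{[\sqrt[3]{n}/4]}$. Section~\ref{sec:sk} treats $\sk$.

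The closest earlier work known to us is the following. A cubic polynomial has at most one strict local minimum; see Ahmadi \& Zhang~\cite[\S3.1]{AZ}. Our uniqueness result extends this fact to singularities with cubic leading term, and the role of the zeros of $Q$ parallels their third-order condition~\cite[Thm.~3.1]{AZ}. Vassiliev~\cite{Vas} studies the numbers of critical points of each index in perturbations of simple singularities. These include $s^4+z^3$, which can have three minima. Quadratic systems with many sinks are easy to obtain if the quadratic part can be chosen (cf.~\cite{CP}), but here it is fixed by the symmetry. The use of linear terms to prescribe dynamics on a slow manifold is known from the realization method of Pol\'a\v{c}ik and Vakulenko (see~\cite{Vak}). Other borrowed ideas are credited where they are used.

\section{Sinks and forced symmetry breaking}\label{sec:def}
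\subsection{Preliminaries and notation}
Throughout, $(V,G)$ is a non-trivial absolutely irreducible orthogonal representation of a finite group, and $n=\dim V$. A \emph{family} is a smooth equivariant map $f:V\times\R\to V$ with $f_\lambda(x)=f(x,\lambda)=\lambda x+O(\|x\|^2)$. Write
\[
f_0(x)=-Q(x)+O(\|x\|^3),\qquad Q(x)=B(x,x),
\]
where $B$ is symmetric and bilinear. Set
\[
b(x,y,z)=\langle B(x,y),z\rangle,\qquad \ZQ=\{u\in V \mid \|u\|=1,\ Q(u)=0\}.
\]
We call $f$ \emph{gradient} if $f_0=-\grad\Phi$. In that case we write
\[
\Phi=C+T+O(\|x\|^5),
\]
with $C$ cubic and $T$ quartic. Then $Q=\grad C$, the form $b$ is symmetric, and $C(x)=\frac13b(x,x,x)$.

A matrix is \emph{stable} if all its eigenvalues have negative real part. A \emph{sink} is a zero with stable linearization. A \emph{minimum} is a non-degenerate local minimum. Sinks and minima persist under perturbations which are $C^1$-small and $C^2$-small respectively.

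\begin{Def}
$N(f)$ is the supremum of the integers $M$ with the following property. There are smooth vector fields $X_j$, converging to $f_0$ with all derivatives on compact sets, such that each $X_j$ has $M$ distinct sinks and these tend to $0$ as $j\to\infty$. The $X_j$ need not be equivariant. If $f$ is gradient, $\Ng(f)$ is defined in the same way using only gradient vector fields $X_j$.
\end{Def}

\begin{rems}
(1) Taking $X_j=f_0-I/j$ shows that both numbers are at least $1$.

(2) Let $\varphi$ be a bump function on $V\times\R$, equal to $1$ near $(0,0)$. The families $f+\varphi\cdot(X_j-f_0)$ converge to $f$ and equal $f$ outside a prescribed neighbourhood of the bifurcation point, as in~\cite{AF}. For large $j$ they have $M$ sinks on an interval of values of $\lambda$. In the gradient case, cut off the potential instead.

(3) The $C^2$-topology is too weak for this question. Suppose $f$ is gradient and $n\ge2$. Choose $v\ne0$ with $C(v)=0$, and add to $\Phi$ a small positive multiple of $\operatorname{dist}(x,\R v)^2$. By the splitting lemma, the result is $\|y\|^2+h(t)$ in suitable coordinates, with $h(t)=O(t^4)$. A $C^3$-small change makes $h$ vanish near $0$, and any number of minima can then be created.
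\end{rems}

\subsection{Fast and slow variables}
The next lemma is standard~\cite[Chap.~2]{KKO}.

\begin{lemma}\label{lem:fs}
Consider a smooth system $y'=Y(y,z,\eps)$, $z'=\eps Z(y,z,\eps)$. Suppose that at $(y_0,z_0,0)$ we have $Y=Z=0$, and that $Y_y$ and $S=Z_z-Z_yY_y^{-1}Y_z$ are stable. Then for small $\eps>0$ there is a sink, which tends to $(y_0,z_0)$ as $\eps\to0$.
\end{lemma}
\begin{proof}
The implicit function theorem continues the zero of $(Y,Z)$. Let $J_\eps$ be the linearization of the system there, and let $d=\dim z$. All but $d$ eigenvalues of $J_\eps$ tend to those of $Y_y$. Since
\[
\eps^{-d}\det(J_\eps-\eps\mu I)\longrightarrow\det(Y_y)\det(S-\mu I),
\]
the other $d$ are $\eps(\mu_i+o(1))$, where the $\mu_i$ are the eigenvalues of $S$.
\end{proof}

The matrix $S$ is the linearization of the \emph{reduced field}, obtained by solving $Y(y,z,0)=0$ for $y$ and substituting in $Z$. Applying the lemma to a gradient gives the following.

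\begin{lemma}\label{lem:pen}
If $\Theta(y,z)$ is smooth and $\Theta(0,\cdot)$ has $M$ minima, then $\|y\|^2+\eps\Theta(y,z)$ has at least $M$ minima for small $\eps>0$. \qed
\end{lemma}

\section{Two model problems}\label{sec:models}
\subsection{Linearly coupled Riccati equations}
\begin{prop}\label{prop:ric}
For $d\ge2$ there is an affine map $A:\R^d\to\R^d$ such that $z'=A(z)-(z_1^2,\dots,z_d^2)$ has at least $2^{d-2}$ sinks.
\end{prop}

The equilibria come from iterating a Chebyshev polynomial. They are stabilized by high-gain feedback through a washout filter, a familiar device in control theory~\cite{HLA}. The point is that one filter variable serves all the equilibria.

\begin{proof}
Set $r=d-1$ and take coordinates $(x_1,\dots,x_r,w)$. For $\theta>0$, define a linear function $x_{r+1}$ of these coordinates by
\begin{equation}\label{eq:w}
w=\sum_{j=0}^r\binom rj\theta^{-j}x_{j+1}.
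\end{equation}
Consider the system
\begin{equation}\label{eq:chain}
x_i'=x_{i+1}+2-x_i^2\quad(1\le i\le r),\qquad w'=\eps x_{r+1}.
\end{equation}
Let $p(t)=t^2-2$, with iterates $p^j$. The first $r$ components of~\eqref{eq:chain} vanish on the curve
\[
x_{j+1}=p^j(t)\quad(0\le j\le r),\qquad w=w(t)=\sum_{j=0}^r\binom rj\theta^{-j}p^j(t).
\]
Since $p^j(2\cos\alpha)=2\cos(2^j\alpha)$, the polynomial $p^r$ has $2^r$ simple zeros in $(-2,2)$. Each gives an equilibrium of~\eqref{eq:chain} with all $|x_i|\le2$.

Linearize the $x$-equations at such an equilibrium, with $w$ fixed, and write the variation of $x_i$ as $\theta^{i-1}\xi_i$. We obtain
\[
\xi_i'=\theta\xi_{i+1}-2x_i\xi_i\quad(1\le i\le r),\qquad \sum_{j=0}^r\binom rj\xi_{j+1}=0 .
\]
The matrix of this system is $\theta E-2\operatorname{diag}(x_i)$, where $E$ is the companion matrix of $(1+\mu)^r$. It is therefore stable for large $\theta$. Also $dw/dt=1+O(1/\theta)$ on $[-2,2]$. Fix $\theta$ so large that all $2^r$ matrices are stable and $dw/dt>0$ on $[-2,2]$.

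The derivative of the reduced field is $(dp^r/dt)/(dw/dt)$. It is negative at exactly half of the zeros of $p^r$. By Lemma~\ref{lem:fs}, \eqref{eq:chain} has $2^{r-1}=2^{d-2}$ sinks for some $\eps>0$. They persist if we add $-\delta w^2$ to the last equation, with $\delta>0$ small. In the coordinates $z=(x_1,\dots,x_r,\delta w)$ the system then has the required form.
\end{proof}

\subsection{A cubic with one quartic term}
For a polynomial $P$ on a real vector space, let $\nu(P)$ be the supremum of the number of minima of $P+q$, over all polynomials $q$ of degree at most $2$. Write $P\equiv P'$ if $P-P'$ has degree at most $2$. Clearly $P\equiv P'$ implies $\nu(P)=\nu(P')$.

\begin{lemma}\label{lem:nu}
\begin{enumerate}
\item If $P_j\to P$ in a space of polynomials of bounded degree, then $\nu(P)\le\liminf\nu(P_j)$.
\item If $P$ is defined on $\R^m$, and $L:\R^e\to\R^m$ is affine with $e\le m$, then $\nu(P\circ L)\le\nu(P)$.
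\end{enumerate}
\end{lemma}
\begin{proof}
Statement (1) holds because minima persist. For (2), we may assume by (1) that $L$ is injective. Choose affine coordinates $(y,z)$ with $L(z)=(0,z)$. If $P(0,z)+q(z)$ has $M$ minima, then so does $P(y,z)+q(z)+\|y\|^2/\eps$ for small $\eps$, by Lemma~\ref{lem:pen}.
\end{proof}

\begin{prop}\label{prop:quartic}
Let $P_d(s,z)=s^4+z_1^3+\dots+z_d^3$, $d\ge0$. Then $\nu(P_d)\ge2^{[d/3]+1}$.
\end{prop}
\begin{proof}
The polynomial $s^4-s^2$ has two minima, and $\nu(P_d)$ is non-decreasing in $d$ by Lemma~\ref{lem:nu}(2). So it suffices to prove $\nu(P_{d+3})\ge2\nu(P_d)$. We double the number of minima by a fold, and then remove the terms of high degree that the fold introduces.

\emph{Folding.} Suppose $P_d+q$ has $M$ minima. Choose $a$ so that they all lie in $s>-a$. Substituting $s=x^2-a$ gives a polynomial with $2M$ minima. It has the form
\begin{equation}\label{eq:fold}
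x^8-4ax^6+\sum z_i^3+\tilde q(x^2,z),\qquad\deg\tilde q\le2 .
\end{equation}

\emph{Lowering the degree.} Introduce variables $y,w$ and the cubic polynomials
\[
F_1=w^2-2xyw+y^3,\qquad F_2=yw^2-4aw^2+\sum z_i^3+\tilde q(y,z).
\]
On $y=x^2$ we have $F_1=(w-x^3)^2$. On $y=x^2$, $w=x^3$, the polynomial $F_2$ equals~\eqref{eq:fold}. Apply Lemma~\ref{lem:pen} with $w-x^3$ as the fast coordinate. For small $\delta>0$, the restriction of $F_1+\delta F_2$ to $y=x^2$ has $2M$ minima. Fix $\delta$, and apply the lemma again with $y-x^2$ as the fast coordinate. For small $\eps>0$,
\[
F(x,y,w,z)=(y-x^2)^2+\eps(F_1+\delta F_2)
\]
has $2M$ minima. Fix such an $\eps$.

\emph{Counting cubes.} Put $v=\sqrt{\delta/3}\,(w-x/\delta)$ and $\alpha=2+\eps/\delta$. Since $3v^2=\delta w^2-2xw+x^2/\delta$,
\[
F\equiv F^\star:=x^4-\alpha x^2y+\eps(y^3+3yv^2)+\eps\delta\sum z_i^3 .
\]
For $t\neq0$, define
\[
F^t=\Big(x-\frac1{12t}\Big)^4+\frac{(x-t\alpha y)^3}{3t}+\frac\eps2(y+v)^3+\frac\eps2(y-v)^3+\eps\delta\sum z_i^3 .
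\]
The terms $\pm x^3/(3t)$ cancel, and so
\[
F^t\equiv F^\star+t\alpha^2xy^2-\tfrac13t^2\alpha^3y^3 .
\]
Taking real cube roots of the coefficients shows that $F^t=P_{d+3}\circ L_t$ for an affine map $L_t:\R^{d+3}\to\R^{d+4}$. By Lemma~\ref{lem:nu},
\[
2M\le\nu(F^\star)\le\liminf_{t\to0}\nu(F^t)\le\nu(P_{d+3}).\qedhere
\]
\end{proof}

\subsection{Embedding the models in a bifurcation problem}
\begin{prop}\label{prop:embed1}
Let $d\ge2$. Suppose there are linear maps $\iota:\R^d\to V$ and $\pi:V\to\R^d$ with
\[
\pi\iota=I,\qquad\pi Q(\iota z)=(z_1^2,\dots,z_d^2).
\]
Then $N(f)\ge2^{d-2}$, and the perturbations $X_j-f_0$ can be taken affine.
\end{prop}
\begin{proof}
Write $x=\iota z+y$ with $y\in\ker\pi$. With $A$ as in Proposition~\ref{prop:ric}, set $\hat A(x)=\iota A(z)-y/\eps$. Lemma~\ref{lem:fs} applies to $\eps(\hat A-Q)$, with reduced field $A(z)-\pi Q(\iota z)$. Hence $\hat A-Q$ has $2^{d-2}$ sinks for some $\eps>0$.

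Now let $X_\sigma(x)=f_0(x)+\sigma^2\hat A(x/\sigma)$. As $\sigma\to0+$, we have $X_\sigma\to f_0$ and $\sigma^{-2}X_\sigma(\sigma x)\to\hat A(x)-Q(x)$, with all derivatives on compact sets. So $X_\sigma$ has $2^{d-2}$ sinks within distance $O(\sigma)$ of the origin.
\end{proof}

\begin{prop}\label{prop:embed2}
Let $f$ be gradient, $u\in\ZQ$ and $T(u)>0$. Suppose that $v_1,\dots,v_d\in V$, $d\ge0$, satisfy
\begin{equation}\label{eq:frame}
b(u,v_i,v_j)=0\ \text{ for all } i,j,\qquad C\Big(\sum z_iv_i\Big)=a\sum z_i^3,\quad a\ne0 .
\end{equation}
Then $\Ng(f)\ge2^{[d/3]+1}$, and the perturbations $X_j-f_0$ can be taken affine.
\end{prop}
\begin{proof}
If $\sum z_iv_i\in\R u$, then $z$ is a critical point of $a\sum z_i^3$, and so $z=0$. Thus $u,v_1,\dots,v_d$ are independent. Write $V=\R u\oplus K\oplus K'$, where $K$ is the span of the $v_i$. For $y\in K$ and $y'\in K'$, define
\[
D_\sigma(su+y+y')=\sigma^3su+\sigma^4y+\sigma^5y' .
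\]
Since $Q(u)=0$, we have $C(su+h)=s\,b(u,h,h)+C(h)$ for all $h\in V$. Since also $b(u,y,y)=0$, as $\sigma\to0$ we get
\[
\sigma^{-12}\,\Phi\circ D_\sigma\longrightarrow P:=T(u)s^4+C(y)+2s\,b(u,y,y'),
\]
with all derivatives on compact sets. On $y'=0$, the polynomial $P$ is $P_d$ up to a scaling of the variables. By Lemma~\ref{lem:nu} and Proposition~\ref{prop:quartic}, $P+q$ has $2^{[d/3]+1}$ minima for some $q$ of degree at most $2$.

For small $\sigma>0$, the function $\Phi+\sigma^{12}q\circ D_\sigma^{-1}$ therefore has that many minima within distance $O(\sigma^3)$ of the origin. The added polynomial has degree at most $2$ and its coefficients are $O(\sigma^2)$.
\end{proof}

\section{Quadratic equivariants}\label{sec:quad}
\subsection{Statement of the general theorem}
\begin{thm}\label{thm:gen}
Let $f$ be a family on an absolutely irreducible representation of dimension $n$, with $Q\ne0$.
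\begin{enumerate}
\item $N(f)\ge2^{[\sqrt{n/2}]-4}$.
\item If $f$ is gradient and $T<0$ on $\ZQ$, in particular if $\ZQ=\emptyset$, then $\Ng(f)=1$.
\item If $f$ is gradient and $T(u)>0$ for some $u\in\ZQ$, then $\Ng(f)\ge2$. If moreover $-u\in Gu$, then $\Ng(f)\ge2^{[\sqrt[3]n/4]}$.
\end{enumerate}
The lower bounds are obtained with affine perturbations.
\end{thm}

\begin{rem}
Suppose the unit vector $u$ spans an axis of symmetry and $-u\in Gu$. Then $Q(u)=0$, and on the axis the equation is $s'=\lambda s-4T(u)s^3+\cdots$. So all the hypotheses of (3) hold whenever this pitchfork is non-degenerate and supercritical.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:gen}: uniqueness of the minimum}
Suppose that $\Psi_j\to\Phi$ in $C^4$ near $0$, and that $\Psi_j$ has distinct local minima $x_j,y_j\to0$. Write $y_j=x_j+r_jv_j$ with $\|v_j\|=1$ and $r_j>0$. Pass to a subsequence with $v_j\to u$. We show that $T(u)\ge0$ and $Q(u)=0$, which proves (2).

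Drop the index $j$. Let $H_x,H_y$ be the Hessians of $\Psi$ at $x,y$. They are positive semi-definite and tend to $0$. Put $g(t)=\Psi(x+tv)$. By the error formula for the trapezoidal rule, for some $\xi\in[0,r]$,
\[
0=g'(r)-g'(0)=\frac r2\big(g''(0)+g''(r)\big)-\frac{r^3}{12}g^{(4)}(\xi).
\]
Since $g^{(4)}(\xi)\to24T(u)$, this gives
\[
\langle H_xv,v\rangle+\langle H_yv,v\rangle=r^2\big(4T(u)+o(1)\big).
\]
Hence $T(u)\ge0$, and both terms on the left are $O(r^2)$.

A positive semi-definite matrix satisfies $\|Hv\|^2\le\|H\|\langle Hv,v\rangle$. So $H_xv$ and $H_yv$ are $o(r)$. On the other hand, integrating the third derivative of $\Psi$ from $x$ to $y$ gives
\[
H_yv-H_xv=r\big(2Q(u)+o(1)\big).
\]
Therefore $Q(u)=0$. \qed

\begin{rem}
This argument needs only $C^3$-convergence of the vector fields, and it applies to degenerate local minima too.
\end{rem}

\subsection{Free frames}
Irreducibility is used only through the next lemma. It is a real version of the fact that semistable tensors have full slice rank~\cite{BCC}.

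\begin{lemma}\label{lem:slice}
If $Q\ne0$ and $b$ vanishes on a product $U_1\times U_2\times U_3$ of subspaces of $V$, then $\sum\codim U_i\ge n$.
\end{lemma}
\begin{proof}
Use Hilbert--Schmidt norms. The quadratic form $x\mapsto\|b(x,\cdot,\cdot)\|^2$ is $G$-invariant and has trace $\|b\|^2$. So it equals $\|b\|^2\|x\|^2/n$. The same is true in the other two slots.

In slot $i$, use an orthonormal basis extending one of $U_i$. Every non-zero coefficient of $b$ involves, in some slot $i$, a basis vector outside $U_i$. Hence $\|b\|^2\le\sum\codim(U_i)\,\|b\|^2/n$.
\end{proof}

Let $U\subset V$ be a subspace of codimension $\kappa$, and let $\Lambda:U\to U$ be linear. Let $B_U:U\times U\to U$ be $B$ followed by orthogonal projection on $U$. Call $(v_1,\dots,v_d)\in U^d$ \emph{free} if the vectors $B_U(v_i,v_j)$, $i\le j$, are linearly independent modulo the span of $\Lambda v_1,\dots,\Lambda v_d$. The vectors of a free frame are independent, since $\sum a_iv_i=0$ implies $\sum a_ia_jB_U(v_i,v_j)=0$.

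\begin{lemma}\label{lem:free}
If $Q\neq0$, the non-free frames form a semialgebraic subset of $U^d$ of codimension greater than
\[
\frac{n-3\kappa}4-\frac{d(d+3)}2 .
\]
\end{lemma}

The first step below adapts the tangent space argument used to compare geometric rank with slice rank (see~\cite{CM}).

\begin{proof}
Let $\Sigma_\rho$ be the set of $y\in U$ for which $B_U(y,\cdot)$ has rank $\rho$. Take $y$ in a stratum of $\Sigma_\rho$ of top dimension, with tangent space $U_1$. Let $U_2$ be the kernel of $B_U(y,\cdot)$, and let $U_3$ be the orthogonal complement in $U$ of its image. A tangent vector to the manifold of matrices of rank $\rho$ maps the kernel into the image. So $b$ vanishes on $U_1\times U_2\times U_3$. Lemma~\ref{lem:slice} gives $\codim_U\Sigma_\rho+2\rho\ge n-3\kappa$, and hence
\begin{equation}\label{eq:rank}
\codim_U\Sigma_\rho+\rho\ge(n-3\kappa)/2 .
\end{equation}

Next let $\Omega=\{x\in U \mid B_U(x,x)+Ax+a=0\}$, where $A:U\to U$ is linear and $a\in U$. The tangent bundle of each stratum of $\Omega$ lies in
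\[
\{(x,y)\in U^2 \mid 2B_U(y,x)+Ay=0\}.
\]
The fibre of this set over $y\in\Sigma_\rho$ is empty or has codimension $\rho$. By~\eqref{eq:rank}, the set has codimension at least $(n-3\kappa)/2$ in $U^2$. Therefore $\codim_U\Omega\ge(n-3\kappa)/4$.

Finally, a non-free frame satisfies a relation
\[
\sum c_{ij}B_U(v_i,v_j)=\sum\beta_i\Lambda v_i,
\]
with $(c_{ij})$ symmetric and non-zero. Fix $(c,\beta)$. After an invertible linear recombination of the $v_i$, we may assume $c_{11}\ne0$. For fixed $v_2,\dots,v_d$, the relation then confines $v_1$ to a set of the form $\Omega$. So the relation defines a set of codimension at least $(n-3\kappa)/4$ in $U^d$. Up to scale, $(c,\beta)$ depends on $d(d+3)/2-1$ parameters. The lemma follows.
\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm:gen}}
\emph{Statement (1).} Let $d=[\sqrt{n/2}]-2$. We may assume $d\ge2$. Since $d(d+3)/2\le n/4$, Lemma~\ref{lem:free} with $U=V$ and $\Lambda=I$ provides a free frame. The vectors $v_i$ and $B(v_i,v_j)$, $i\le j$, are then jointly independent. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. Define $\iota e_i=v_i$, and choose $\pi$ with $\pi v_i=e_i$ and $\pi B(v_i,v_j)=\delta_{ij}e_i$. Now apply Proposition~\ref{prop:embed1}.

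\smallskip
\emph{Statement (3).} The bound $\Ng(f)\ge2$ is the case $d=0$ of Proposition~\ref{prop:embed2}. Suppose $gu=-u$ for some $g\in G$. Let $m=[\sqrt[3]n/4]$; we may assume $m\ge2$. It suffices to solve~\eqref{eq:frame} with $d=3m-3$. The space of cubic forms in $d$ variables has dimension $R=\binom{d+2}3$, and
\begin{equation}\label{eq:count}
R+\frac{d(d+3)}2=\binom{3m}3-1<\frac{27m^3}6<\frac n{10}.
\end{equation}

The symmetric operator $B_u=B(u,\cdot)$ satisfies $gB_ug^{-1}=-B_u$. So it has the same number $p$ of positive and negative eigenvalues. We define a subspace $U$, a manifold $\mathcal Y\subset U^d$, and a linear algebraic group $\Gamma$ acting transitively on $\mathcal Y$.
\begin{enumerate}
\item[(a)] If $p\le n/10$, let $U=\ker B_u$, so that $\kappa\le n/5$. Let $\mathcal Y$ be the set of independent frames in $U$, and let $\Gamma=\mathrm{GL}(U)$.
\item[(b)] If $p>n/10$, let $U=V$. Let $\mathcal Y$ consist of the frames for which all $b(u,v_i,v_j)=0$ and $B_uv_1,\dots,B_uv_d$ are independent. This is a submanifold of codimension $d(d+1)/2$. Let $\Gamma$ be the group of linear automorphisms preserving the form $b(u,\cdot,\cdot)$. Witt's theorem gives transitivity modulo $\ker B_u$, and shears along $\ker B_u$ adjust the remaining components.
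\end{enumerate}
In both cases take $\Lambda=B_u|U$. Every frame in $\mathcal Y$ satisfies the first condition of~\eqref{eq:frame}. By Lemma~\ref{lem:free}, the codimension in $\mathcal Y$ of the non-free frames exceeds
\[
\frac n{10}-\frac{d(d+3)}2\quad\text{in (a)},\qquad \frac n4-\frac{d(d+3)}2-\frac{d(d+1)}2\quad\text{in (b)}.
\]
By~\eqref{eq:count}, both numbers exceed $R$.

For $\mathbf v\in\mathcal Y$, let $\chi(\mathbf v)$ be the cubic form $z\mapsto C(\sum z_iv_i)$. We first find a free frame at which $\chi$ vanishes. By~\eqref{eq:count}, there are independent vectors $w_1,\dots,w_{R+d}\in U$ with all $b(u,w_i,w_j)=0$. In case (b) choose them orthogonal to $\ker B_u$, which is possible as $p>R+d$. For $t=(t_0,\dots,t_R)$ in the unit sphere $S^R$, put
\[
v_i(t)=\sum_{j=0}^Rt_jw_{i+j},\qquad1\le i\le d .
\]
These vectors are independent, because multiplication by the non-zero polynomial $\sum t_jX^j$ is injective. So $t\mapsto\mathbf v(t)$ is an odd map $S^R\to\mathcal Y$.

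By transitivity, for each $t$ the set of $\gamma\in\Gamma$ with $\gamma\mathbf v(t)$ not free has codimension greater than $R$. The semialgebraic set of all such pairs $(\gamma,t)$ thus has dimension less than $\dim\Gamma$. Hence there is a $\gamma$ for which $\gamma\mathbf v(t)$ is free for every $t$. The map $t\mapsto\chi(\gamma\mathbf v(t))$ from $S^R$ to $\R^R$ is odd, and so has a zero by the Borsuk--Ulam theorem.

Let $\mathbf v$ be the resulting free frame, with $\chi(\mathbf v)=0$. The tangent space of $\mathcal Y$ at $\mathbf v$ contains every $\mathbf h\in U^d$ whose components are orthogonal to all the $\Lambda v_i$. For such $\mathbf h$,
\[
D\chi_{\mathbf v}(\mathbf h)(z)=\sum_{i,j,l}\langle B_U(v_i,v_j),h_l\rangle\,z_iz_jz_l .
\]
By freeness, the inner products with $i\le j$ can be prescribed arbitrarily. So $\chi$ is a submersion at $\mathbf v$, and its image contains $a\sum z_i^3$ for small $a\ne0$. This solves~\eqref{eq:frame}, and Proposition~\ref{prop:embed2} gives $\Ng(f)\ge2^m$. \qed

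\section{Forced symmetry breaking of generic bifurcation on $\sk$}\label{sec:sk}
\subsection{Generic families and statement of the theorem}
On $\sk$, every quadratic equivariant is a multiple of
\[
Q(x)=\Big(x_i^2-\frac1k\|x\|^2\Big)_{1\le i\le k},\qquad\text{for which } b(x,y,z)=\sum x_iy_iz_i .
\]
If $k$ is odd, $\ZQ=\emptyset$. If $k=2\ell$, then $\ZQ$ is the orbit of
\[
u=k^{-1/2}(1,\dots,1,-1,\dots,-1).
\]
Call a family \emph{generic} if its quadratic term is non-zero and, when $k$ is even, its cubic term does not vanish at $u$. After scaling $x$, the quadratic term is $-Q$.

We use the following facts about generic families (\cite[\S16]{FR}, reviewed in~\cite[\S4.1]{AF}).
\begin{itemize}
\item Near $(0,0)$, all non-trivial zeros lie on hyperbolic branches along the $2^{k-1}-1$ axes of symmetry. These are the lines on which the coordinates take two values.
\item For $1\le p<k/2$, there are $\binom kp$ axes with isotropy conjugate to $S_p\times S_{k-p}$. Each carries a forward branch of index $p$ and a backward branch of index $k-1-p$. Here the index is the number of eigenvalues with negative real part.
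\item Put $\beta_k=\binom{k-1}{[k/2]}$. If $k$ is even, each of the remaining $\beta_k$ axes carries a pitchfork. For gradient $f$, it is supercritical exactly when $T(u)>0$.
\end{itemize}

\begin{thm}\label{thm:sk}
Let $k\ge4$ and let $f$ be a generic family on $\sk$.
\begin{enumerate}
\item $2^{k-4}\le N(f)\le2^{k-2}+\beta_k$.
\item If $f$ is gradient, and either $k$ is odd or the pitchforks are subcritical, then $\Ng(f)=1$.
\item If $f$ is gradient, $k$ is even and the pitchforks are supercritical, then $\Ng(f)\ge\max\{2,2^{[k/6]}\}$.
\end{enumerate}
The lower bounds are obtained with affine perturbations.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:sk}: lower bounds and uniqueness}
Let $d=k-2$ and define
\[
\iota z=\Big(z_1,\dots,z_d,-\sum z_i,0\Big),\qquad\pi x=(x_1-x_k,\dots,x_d-x_k).
\]
Then $\pi\iota=I$ and $\pi Q(\iota z)=(z_1^2,\dots,z_d^2)$. Proposition~\ref{prop:embed1} gives $N(f)\ge2^{k-4}$.

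Statement (2), and the bound $\Ng(f)\ge2$ in (3), follow from Theorem~\ref{thm:gen}. For the rest of (3), let $k=2\ell\ge8$ and $d=\ell-3$. For $z\in\R^d$ put
\[
\zeta=-\frac{\sum z_i}{2-\sqrt[3]2},\qquad y(z)=\big(z_1,\dots,z_d,\ \zeta,\ \zeta,\ -\sqrt[3]2\,\zeta\big)\in\R^\ell .
\]
The coordinates of $y(z)$ sum to $0$, and their cubes sum to $\sum z_i^3$. Define $v_i\in H_{k-1}$ by $\sum z_iv_i=(y(z),y(z))$. Then $C(\sum z_iv_i)=\frac23\sum z_i^3$. Also $b(u,v_i,v_j)=0$, since the two halves of the sum cancel. Proposition~\ref{prop:embed2} gives $\Ng(f)\ge2^{[\ell/3]}=2^{[k/6]}$.

\subsection{Completion of the proof of Theorem~\ref{thm:sk}}
It remains to prove the upper bound. Set $\mu_k=2^{k-1}$ if $k$ is odd, and $\mu_k=2^{k-1}+\beta_k$ if $k$ is even.

\begin{lemma}\label{lem:mult}
If $X_j\to f_0$ in $C^\infty$ and each $X_j$ has $M$ distinct zeros tending to $0$, then $M\le\mu_k$.
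\end{lemma}
\begin{proof}
We may assume $r=M-1\ge3$. Let $g$ be the Taylor polynomial of $f_0$ of degree $r$. We first recall why $M$ is at most the multiplicity of $g$ at $0$.

For points $p_0,\dots,p_r$ and a smooth function $h$, the Kergin interpolant~\cite{MM} is
\[
\sum_{i=0}^r\int_{\Delta_i}D^ih_{t_0p_0+\dots+t_ip_i}(x-p_0,\dots,x-p_{i-1})\,dt ,
\]
where $\Delta_i$ is the standard simplex of volume $1/i!$. It is a polynomial of degree at most $r$ which agrees with $h$ at the $p_i$. If $h_j\to h$ in $C^r$ and the points tend to $0$, the interpolants tend to the Taylor polynomial $j^rh$.

The polynomials of degree at most $r$ which vanish at the $M$ zeros of $X_j$ form a subspace of codimension $M$. Along a subsequence, these subspaces converge to a subspace $\mathcal I$ of codimension $M$. For any polynomial map $\psi:V\to V$, the function $\langle\psi,X_j\rangle$ vanishes at the zeros. So $\mathcal I$ contains $j^r\langle\psi,f_0\rangle=j^r\langle\psi,g\rangle$. Hence $M\le\dim\R[[x]]/(g)$.

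If $0$ is an isolated complex zero of $g$, this dimension is the number of complex zeros of $g^\lambda(x)=\lambda x+g(x)$ near $0$, counted with multiplicity, for small $\lambda$~\cite[\S5]{AGV}. As in~\cite{FR}, these zeros lie on the complexified axes. Indeed, the polynomial
\[
(x_2-x_3)g^\lambda_1+(x_3-x_1)g^\lambda_2+(x_1-x_2)g^\lambda_3
\]
is independent of $\lambda$ and alternating in $x_1,x_2,x_3$. It is therefore divisible by $(x_1-x_2)(x_1-x_3)(x_2-x_3)$, and the quotient equals $-1$ at the origin. By symmetry, no zero near $0$ has three distinct coordinates.

On an axis the equation is $\lambda s-as^2+\dots=0$, or $\lambda s-as^3+\dots=0$ on a pitchfork axis, with $a\ne0$. So $0$ is an isolated complex zero of $g$. Take $\lambda\neq0$ small and real, with the sign for which the pitchfork branches exist. There are then $\mu_k$ complex zeros near $0$, and all are real. They are non-degenerate because $g^\lambda$ is a generic family.
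\end{proof}

Taking $X_j=f_0$ in the lemma shows that $0$ is the only zero of $f_0$ in some closed ball $D$ about $0$. We compute the degree of $f_0$ on $D$ from $f_\lambda$, with $\lambda\ne0$ small and on the side without pitchfork branches. Up to sign it is
\[
\sum_{0\le p<k/2}(-1)^p\binom kp=\pm\beta_k
\]
(cf.~\cite[\S4]{AF}).

Now suppose $X_j\to f_0$, and each $X_j$ has $M$ sinks tending to $0$. By Sard's theorem we may add small constants so that the sinks persist and all zeros in $D$ are non-degenerate. These zeros tend to $0$. So for large $j$ there are at most $\mu_k$ of them, and the signs of their Jacobians sum to $\pm\beta_k$. All sinks have the same sign. Therefore
\[
M\le\tfrac12(\mu_k+\beta_k)\le2^{k-2}+\beta_k .
\]
This completes the proof of Theorem~\ref{thm:sk}. \qed

\section{Concluding comments}
For odd $k$, the picture in~\cite{AF} of a single minimum being created holds for every sufficiently small smooth perturbation of the potential. For even $k$ and supercritical pitchforks, it depends on the choice of perturbation. The difference cannot be seen by counting sinks in the symmetric bifurcation diagram, where every non-trivial branch consists of saddles. Without gradient structure, the number of sinks can be comparable to the total number of branches, for either parity.

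Our examples lie in open sets of perturbations, but the constructions use widely separated scales. We make no claim that they are typical, or that they can be obtained by perturbing the target of a given neural network.

Some questions remain. We have shown that $N(f)/2^k$ lies between $1/16$ and $1/4+o(1)$. In the supercritical even case, $k^{-1}\log_2\Ng(f)$ lies between $1/6-o(1)$ and $1$. We have not determined either constant. We also do not know whether the bounds of Theorem~\ref{thm:gen} can be made exponential in $n$, or whether the hypothesis $-u\in Gu$ is needed there.

\end{document}
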